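# Exact Sensitivity Thresholds for Performative Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated distributionally robust optimization (RDRO) has been proposed as a way to protect minority groups when data react to the deployed model. Its convergence theorem states that RDRO converges whenever the sensitivity of the worst-case distribution is below $\gamma/\beta$, the ratio of strong convexity to smoothness. We give a counterexample and show that the true threshold is asymptotic to $\sqrt2(\gamma/\beta)^{3/2}$. We then determine exactly how far the threshold can be raised by linearly recombining $m$ stored models. The answer is given by a ratio of elliptic integrals and is asymptotic to $2(\gamma/\beta)^{1+1/(2m)}$.

## 1 Introduction

Models used in lending, hiring and admissions change the populations on which they are later retrained. A fairness intervention in such a system has to be judged by where retraining ends up. Peet-Pare, Hegde and Fyshe (2022) propose retraining with a distributionally robust objective, which needs no demographic labels. Their Theorem 3.4 states that this procedure is a contraction when $\omega\epsilon<\gamma/\beta$. Here $\omega\epsilon$ bounds the sensitivity of the worst-case distribution, and the robust objective is $\gamma$-strongly convex and $\beta$-smooth.

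Later work has questioned whether these hypotheses are realistic. We grant them and ask what they imply. We find three things.

1. They do not imply convergence. RDRO can cycle in a planar mean estimation problem on which ordinary retraining converges.
2. RDRO converges under a stronger condition. Our condition is sharp for exponential-family losses, including the squared loss, and asymptotically sharp for general losses.
3. Damping, momentum and model averaging can recover only part of the claimed range. For every $m$, we find the exact threshold for time-invariant linear schemes that store $m$ models. This result covers general losses.

The lower bound in the third result turns any convergent scheme into a chain of $m$ discs inside a Cartesian oval. The upper bound turns the extremal chain into a scheme built from moving averages. Earlier work, and the tools we borrow, are discussed in Section A.1 of the appendix.

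## 2 Background

### 2.1 Distributionally Robust Optimization

Models are vectors in $\mathbb R^d$, and $\ell(z;\xi)$ is the loss of model $\xi$ on the data point $z$. For a distribution $P$ and a radius $\rho>0$, the uncertainty set is
$$\mathcal U_f(P)=\{Q\ll P: D_f(Q\|P)\le\rho\}.$$
Distributionally robust optimization (DRO) minimizes the largest expected loss over this set (Duchi and Namkoong, 2021). Our positive results hold for every $f$-divergence. Our counterexamples use the $\chi^2$-divergence $\mathbb E_P(dQ/dP-1)^2$, which is the one Peet-Pare et al. implement.

### 2.2 Performative Prediction

Deploying $\theta$ induces a distribution $\mathcal D(\theta)$. Repeated risk minimization (RRM) next deploys the minimizer of the expected loss under $\mathcal D(\theta)$. A loss is *$\beta$-jointly smooth* if $\nabla_\xi\ell(z;\xi)$ is $\beta$-Lipschitz in each argument. Perdomo et al. (2020, Theorem 3.5) prove that RRM is an $\epsilon\beta/\gamma$-Lipschitz map if the loss is $\gamma$-strongly convex and $\beta$-jointly smooth and $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$.

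**Definition 2.1** (RDRO and stability). Let
$$R_\theta(\xi)=\sup_{Q\in\mathcal U_f(\mathcal D(\theta))}\mathbb E_Q\,\ell(Z;\xi),\qquad G(\theta)=\arg\min_\xi R_\theta(\xi).$$
RDRO is the iteration $\theta_{t+1}=G(\theta_t)$. A fixed point $\theta_{PS}$ of $G$ is *robustly performatively stable*.

We write $\mathcal D^*(\theta)$ for a distribution attaining the supremum when $\xi=\theta$.

## 3 Convergence Thresholds for Repeated Distributionally Robust Optimization

We impose the conditions of Perdomo et al. and those of Peet-Pare et al. together.

**Definition 3.1** (regular instance). Let $K=\beta/\gamma>1$ and $\kappa\in(0,1)$. An instance is *$(K,\kappa)$-regular* if the following hold.

1. The loss is $\gamma$-strongly convex and $\beta$-jointly smooth.
2. Each $R_\theta$ is finite and $\gamma$-strongly convex, with a $\beta$-Lipschitz gradient.
3. $\mathcal D^*(\theta)$ exists, and there are $\omega,\epsilon$ with $\omega\epsilon\beta/\gamma\le\kappa$ such that, for all $\theta,\theta'$,
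$$W_1(\mathcal D^*(\theta),\mathcal D^*(\theta'))\le\omega\,W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\omega\epsilon\|\theta-\theta'\|.$$

Every regular instance has a unique stable point (Lemma A.1). In this notation, the claim of Peet-Pare et al. is that RDRO converges to it for every $\kappa<1$.

A loss has *exponential-family form* if $\ell(z;\xi)=\ell_0(\xi)-\langle\ell_1(z),\xi\rangle+\ell_2(z)$. The squared loss for mean estimation is an example.

**Theorem 3.2.** *The following statements hold.*

1. *If $\kappa^2>2/(K+1)$, then for every $\rho>0$ there is a $(K,\kappa)$-regular instance on which RDRO has a nonconstant periodic orbit. It has $d=2$, the squared loss and the $\chi^2$ ball of radius $\rho$. RRM converges on it.*
2. *If $\kappa^2<2/(K+1)$, then on every $(K,\kappa)$-regular instance whose loss has exponential-family form,*
$$\|\theta_t-\theta_{PS}\|^2\le K\Big(\frac{K-1}{K+1}+\kappa^2\Big)^t\|\theta_0-\theta_{PS}\|^2.$$
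3. *If $\kappa^2<2/(K+2)$, then on every $(K,\kappa)$-regular instance,*
$$\|\theta_t-\theta_{PS}\|^2\le 2K\Big(\frac{K}{K+2}+\kappa^2\Big)^t\|\theta_0-\theta_{PS}\|^2.$$

The original proof takes $G(\theta)$ to minimize the expected loss under $\mathcal D^*(\theta)$. But $\mathcal D^*(\theta)$ is the worst case for the old model, and need not be the worst case for the new one. That proof is valid for a different procedure, which freezes the worst-case weights and minimizes the reweighted loss.

Suppose instead that the learner keeps its DRO solver and changes only how the solver's outputs are deployed.

**Definition 3.3** (linear scheme). A *linear scheme of order $m$* is given by $A\in\mathbb R^{m\times m}$ and $\mathbf b,\mathbf c\in\mathbb R^m$, which may depend on $K$ and $\kappa$. It stores $x^1_t,\dots,x^m_t\in\mathbb R^d$ and runs
$$\theta_t=\sum_j\mathbf c_jx_t^j,\qquad x^i_{t+1}=\sum_jA_{ij}x^j_t+\mathbf b_iG(\theta_t).$$
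It *succeeds* at $(K,\kappa)$ if $\theta_t\to\theta_{PS}$ from every initial state on every $(K,\kappa)$-regular instance.

RDRO and damped RDRO have order one. Heavy-ball and optimistic updates have order two.

**Definition 3.4** (critical sensitivities). Put $q=(K-1)/(K+1)$ and
$$\nu(\kappa)=\frac{\int_0^\infty W(x)\,dx}{\int_0^1W(x)\,dx},\qquad W(x)=\frac1{\sqrt{\big(1+(q^{-2}-1)x^2\big)\big(1+(\kappa^{-2}-1)x^2\big)}}.$$
Let $\kappa_m$ be the unique solution in $(0,1)$ of $\nu(\kappa_m)=m+1$.

**Theorem 3.5.** *For every $K>1$ and $m\ge1$, the following statements hold.*

1. *If $\kappa>\kappa_m$, no linear scheme of order $m$ succeeds. For every $\rho>0$, failure occurs already with $d=2$, the squared loss and the $\chi^2$ ball of radius $\rho$.*
2. *If $\kappa<\kappa_m$, some linear scheme of order $m$ succeeds. It uses only convex combinations and converges at a linear rate that does not depend on $d$.*
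3. *We have $\kappa_1=2\sqrt K/(K+1)$ and $\kappa_2=\sqrt{\kappa_1(2-\kappa_1)}$. For fixed $m$ and $K\to\infty$, $\kappa_m\sim2K^{-1/(2m)}$. For fixed $\kappa$ and $K\to\infty$, the least order of a successful scheme is*
$$\frac{\ln K}{2\operatorname{arccosh}(1/\kappa)}+O(1).$$

So no finite order attains the whole range $\kappa<1$. Damping improves on the threshold $\sqrt{2/(K+1)}$ by a factor of less than $\sqrt2$, while each additional stored model improves the exponent. Both theorems are proved in the appendix.

## 4 Examples

Identify $\mathbb R^2$ with $\mathbb C$, and take $K=2.5$ and $\kappa=0.77$. Put $\zeta=e^{i\pi/4}$ and $H=1-\bar\zeta$, so that $|H|\approx0.765$.

After $\theta$ is deployed, the majority of the population has mean $H\theta$. A small minority lies far from the majority. It receives no weight in the worst-case distribution for $\theta$, but its loss rises steeply if the model moves toward the origin. For $|\theta|=1$, the robust objective is, up to scaling and an additive constant, approximately
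$$\tfrac12|\xi-H\theta|^2+\tfrac{\sqrt2}2\langle\theta,\theta-\xi\rangle_+^2 .$$
The majority pulls the model inward and sideways, and the minority cancels the inward part of the pull. The minimizer is $\zeta\theta$. RDRO therefore visits the vertices of a regular octagon forever, while the stable model is $0$. Section A.3 makes this example exact.

Table 1 evaluates the thresholds for three condition numbers.

| $K$ | RDRO converges below | RDRO can cycle above | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|---|
| $10$ | 0.408 | 0.426 | 0.575 | 0.905 |
| $10^2$ | 0.140 | 0.141 | 0.198 | 0.597 |
| $10^4$ | 0.014 | 0.014 | 0.020 | 0.199 |

*Table 1. Thresholds for $\kappa$, rounded. The previously claimed threshold is 1 in every row.*

## 5 Conclusion

An insensitive worst-case distribution guarantees a unique stable model, but it does not guarantee that RDRO finds it. A group with no weight at the deployed model can still steer the next one. We have corrected the threshold for RDRO and determined how much each stored model can add to it.

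Some questions remain. For plain RDRO with general losses, the interval $2/(K+2)\le\kappa^2\le2/(K+1)$ is undecided. So is the boundary case $\kappa=\kappa_m$. We have not optimized the speed of our schemes. The lower bound does not cover time-varying or nonlinear schemes, or learners that use the worst-case weights directly.

## A Appendix

### A.1 Related Work

This paper builds on Peet-Pare et al. (2022), who join the framework of Perdomo et al. (2020) to the use of DRO for long-term fairness by Hashimoto et al. (2018).

The closest negative result is Example 4.3 of Jin et al. (2024), an oscillation of repeated $\chi^2$ DRO. They present it as a failure under conditions milder than those of Peet-Pare et al., and they accept convergence under the stronger conditions. Our counterexample satisfies the stronger conditions. Jin et al. also propose retraining with weights fixed in the previous round.

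Jia et al. (2024) and Wang et al. (2026) prove contraction results for other robust formulations, built on Wasserstein or event-wise ambiguity. Xue and Sun (2024) study robust performative optimality. For non-robust retraining, Khorsandi et al. (2024) study the use of past datasets, and Anagnostides et al. (2026) prove hardness beyond the contraction threshold. Our obstructions occur inside that threshold.

Several of our tools come from optimization and control.

- RDRO is a majorization–minimization step in the sense of Mairal (2013), and we use his technique of comparing with a point on a segment.
- Lower bounds from characteristic polynomials of fixed-order methods appear in Arjevani et al. (2016). Lessard et al. (2016) analyze algorithms as linear systems with uncertain feedback.
- Vasin et al. (2025) compare how much relative error gradient descent–ascent and extragradient tolerate, which is a question of the same kind for two particular methods.
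- Inequality (6) has the form of the classical robust performance criterion (Doyle et al., 1992).
- Our scheme is related to nested proximal regularization (Lin et al., 2015; Allen-Zhu, 2018).
- The mean–variance formula in Lemma A.2 is standard (Namkoong and Duchi, 2017), and the use of elliptic functions in Lemma A.5 follows Jacobi's treatment of Poncelet polygons.

### A.2 The Worst-Case Risk

Throughout the proofs we divide the loss by $\gamma$, so that $\gamma=1$ and $\beta=K$. Put $a=(K+1)/2$ and
$$L_\theta(\xi)=\mathbb E_{\mathcal D^*(\theta)}\,\ell(Z;\xi).$$

**Lemma A.1.** *On a regular instance, $L_\theta$ is $1$-strongly convex and $K$-smooth, and*
$$L_\theta(\xi)\le R_\theta(\xi)\le L_\theta(\xi)+\tfrac{K-1}2\|\xi-\theta\|^2,\tag{1}$$
$$\|\nabla L_\theta(\xi)-\nabla L_{\theta'}(\xi)\|\le\kappa\|\theta-\theta'\|,\tag{2}$$
$$\|\nabla L_\theta(\theta)-s\|\le q\|s\|\quad\text{for } s=a(\theta-G(\theta)).\tag{3}$$
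*There is a unique stable point, and it minimizes $L_{\theta_{PS}}$.*

*Proof.* Strong convexity and smoothness pass to expectations. We have $L_\theta\le R_\theta$ with equality at $\theta$, so the two gradients agree at $\theta$. Smoothness of $R_\theta$ and strong convexity of $L_\theta$ then give (1). Kantorovich–Rubinstein duality gives (2).

The map $\nabla R_\theta-a\,\mathrm{Id}$ is Lipschitz with constant $(K-1)/2=qa$. Comparing its values at $\theta$ and $G(\theta)$ gives (3).

Finally, $\theta$ is stable exactly when $\nabla L_\theta(\theta)=0$. By (2), the map $\theta\mapsto\arg\min L_\theta$ is a $\kappa$-contraction, so exactly one such point exists. ∎

The last step is what the argument of Peet-Pare et al. establishes.

### A.3 Constructing Distribution Maps

We first compute the effect of a minority of mass $p$ on a $\chi^2$ worst case. Fix $\rho$, let $p$ be small, and put $u=(1-p)(1+\rho)-1>0$. Let $U$ take the values $1/2$ and $1+2u$, with mean $1$. Its variance is $u$.

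Let $X_x$ equal $U$ on a majority of mass $1-p$, and equal $x$ on the minority. Let $\Psi(x)$ be the largest expectation of $X_x$ over the $\chi^2$ ball.

**Lemma A.2.** *For small $p$, the function $\Psi$ is continuously differentiable. For $x\le0$ it is constant, and the unique worst-case density is $U/(1-p)$ on the majority and $0$ on the minority. For $x>0$,*
$$\Psi''(x)=c_p\big(1+p(x-1)^2/u\big)^{-3/2},\qquad c_p=p\sqrt{\rho(1-p)/u}.$$

*Proof.* Feasible densities $w$ satisfy $\mathbb Ew^2\le1+\rho$. For $x\le0$, Cauchy–Schwarz gives
$$\mathbb E[wX_x]\le\mathbb E[wU\mathbf 1_{\rm maj}]\le\sqrt{(1+\rho)(1-p)(1+u)}=1+u,$$
with equality exactly for the stated density.

For $x\ge0$, the mean of $X_x$ is $M=1+p(x-1)$ and its variance is $\sigma^2=(1-p)(u+p(x-1)^2)$. Cauchy–Schwarz gives $\Psi(x)\le M+\sqrt\rho\,\sigma$. Equality holds if $w=1+\sqrt\rho(X_x-M)/\sigma$ is nonnegative, which we now check.

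On the minority only $x<1$ matters. Since $u=\rho(1-p)-p$, the condition reduces to $u(1-x)^2\le u$, which holds. On the majority, $M-X_x\le\frac12+p|x-1|$, and for small $p$ we have $\rho/2+2\rho p^2(x-1)^2\le\sigma^2$ for all $x$.

Thus $\Psi=M+\sqrt\rho\,\sigma$ on $[0,\infty)$. Direct calculation gives $\Psi(0)=1+u$, $\Psi'(0+)=0$ and the stated second derivative. ∎

Below, $\langle\cdot,\cdot\rangle$ is the real inner product on $\mathbb C=\mathbb R^2$.

**Lemma A.3.** *Let $H,\zeta\in\mathbb C$ satisfy*
$$|H|<\kappa,\qquad|\zeta-H|^2<(K-1)\langle\zeta-H,1-\zeta\rangle.\tag{4}$$
*For every $\rho>0$ there is a $(K,\kappa)$-regular instance, with the squared loss and the $\chi^2$ ball, such that $\theta_{PS}=0$ and $G(\theta)=\zeta\theta$ whenever $|\theta|=1$. It satisfies $\epsilon<\gamma/\beta$.*

*Proof.* Put $\Gamma=p^{-1/2}$, $T=(\Gamma/c_p)^{1/2}$ and $\psi(x)=\Gamma\Psi(Tx/\Gamma)$. By Lemma A.2, $\psi$ is convex and $1$-smooth, and $\psi'(0)=0$.

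As $p\to0$ we have $T\sim p^{-3/4}$, so $pT\to0$ and $pT^2/\Gamma^2\to0$. Hence $\psi''\to1$ uniformly on bounded subsets of $(0,\infty)$, and $\psi'(x)\to x$ for each $x>0$.

By (4) and the intermediate value theorem, for small $p$ there is a positive multiple $v$ of $H-\zeta$ with
$$|v|^2\le K-1,\qquad\psi'(\langle v,\zeta-1\rangle)\,v=H-\zeta.\tag{5}$$
Condition (4) also gives $\langle v,H-1\rangle>0$. Let $v_\theta=v\theta/\max(1,|\theta|)$.

*The instance.* Data lie in $\mathbb C\times\mathbb R$, and
$$\ell(z;\xi)=\tfrac12\|Kz-(\xi,0)\|^2.$$
This loss is $1$-strongly convex and $K$-jointly smooth. Under $\mathcal D(\theta)$,
$$KZ=\begin{cases}\big(H\theta,\ \sqrt{C+2\Gamma U}\big)&\text{with probability }1-p,\\[2pt] \big(H\theta-Tv_\theta,\ Y(\theta)\big)&\text{with probability }p,\end{cases}$$
where
$$Y(\theta)=\big(C+2T\langle v_\theta,(H-1)\theta\rangle-T^2|v_\theta|^2\big)^{1/2}.$$
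The function $Y^2-C$ is Lipschitz and bounded below. Given $p$, we choose $C$ so large that $Y$ is real and $1$-Lipschitz.

*The robust objective.* Subtract $\frac12|\xi-H\theta|^2+C/2$ from each loss. What remains is $\Gamma U$ on the majority and $T\langle v_\theta,\xi-\theta\rangle$ on the minority. Therefore
$$R_\theta(\xi)=\tfrac12|\xi-H\theta|^2+C/2+\psi(\langle v_\theta,\xi-\theta\rangle).$$
This function is $1$-strongly convex and $K$-smooth, and $G(0)=0$. By (5), its gradient vanishes at $\zeta\theta$ when $|\theta|=1$.

*Sensitivity.* By Lemma A.2 at $x=0$, the distribution $\mathcal D^*(\theta)$ puts fixed weights on the two majority atoms. So $KW_1(\mathcal D^*(\theta),\mathcal D^*(\theta'))=|H||\theta-\theta'|$. Moreover,
$$(1-2p)|H||\theta-\theta'|\le KW_1(\mathcal D(\theta),\mathcal D(\theta'))\le\big(|H|+p(T|v|+1)\big)|\theta-\theta'|.$$
The left inequality holds because every coupling matches majority to majority with probability at least $1-2p$. The right one comes from matching corresponding atoms.

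We may thus take $\omega=1/(1-2p)$ and $K\epsilon=|H|+o(1)$. For small $p$ this gives $K\epsilon\le K\omega\epsilon<\kappa$. ∎

### A.4 Proof of the Threshold for RDRO

*Proof of Theorem 3.2.* **Part 1.** Choose a root of unity $\zeta=e^{i\vartheta}$ with $2/(K+1)<2-2\cos\vartheta<\kappa^2$, and let $H=1-\bar\zeta$. Then $|H|^2=2-2\cos\vartheta$ and $\zeta-H=2\cos\vartheta-1>0$.

The second condition in (4) becomes $2\cos\vartheta-1<(K-1)(1-\cos\vartheta)$, which holds by the choice of $\vartheta$. Lemma A.3 gives the orbit $\theta_t=\zeta^t$. RRM converges because $\epsilon<\gamma/\beta$.

For the other two parts, translate so that $\theta_{PS}=0$. Put $V=L_0-L_0(0)$ and $\varphi=V-\frac12\|\cdot\|^2$. Then $\varphi$ is convex and nonnegative, $\varphi(0)=0$, and $V\le\frac K2\|\cdot\|^2$. Fix $x$ and let $y=G(x)$.

**Part 2.** For these losses, $\nabla L_x=\nabla V-h$ for a constant vector $h$, and $\|h\|\le\kappa\|x\|$ by (2).

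The difference $R_x-L_x$ is a supremum of affine functions, so it is convex. It is $(K-1)$-smooth because $R_x$ is $K$-smooth and $L_x$ is $1$-strongly convex. Its gradient vanishes at $x$. With $b=(K-1)/2$, its gradient $e$ at $y$ therefore satisfies $\|e-b(y-x)\|\le b\|y-x\|$.

Let $w=y+b(y-x)$. The equation $\nabla R_x(y)=0$ reads $w+\nabla\varphi(y)=h-e+b(y-x)$. Hence
$$\|w\|^2+2\langle\nabla\varphi(y),w\rangle\le(\kappa\|x\|+b\|y-x\|)^2\le(1+b)\big(\kappa^2\|x\|^2+b\|y-x\|^2\big).$$
On the left we use
$$\|w\|^2=(1+b)\|y\|^2-b\|x\|^2+b(1+b)\|y-x\|^2,\qquad\langle\nabla\varphi(y),w\rangle\ge(1+b)\varphi(y)-b\varphi(x).$$
Since $b/(1+b)=q$, this yields $V(y)\le qV(x)+\kappa^2\|x\|^2/2\le(q+\kappa^2)V(x)$. Iterating proves the claim.

**Part 3.** Let $\lambda=1/(K+1)$, $z=(1+\lambda)y$ and $\xi=(1-\lambda)x$. Because $y$ minimizes $R_x$,
$$R_x(z)\le R_x(y)+\tfrac K2\lambda^2\|y\|^2,\qquad R_x(y)\le R_x(\xi)-\tfrac12\|\xi-y\|^2.$$
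Together with (1) and (2), these give
$$2V(z)-2V(\xi)\le K\lambda^2\|y\|^2+(K-1)\lambda^2\|x\|^2-\|\xi-y\|^2+2\kappa\|x\|\|z-\xi\|.$$
The last term is at most $(1+\lambda)\kappa^2\|x\|^2+\|z-\xi\|^2/(1+\lambda)$, and
$$\frac{\|z-\xi\|^2}{1+\lambda}-\|\xi-y\|^2=\lambda\|y\|^2-\frac{\lambda}{1+\lambda}\|\xi\|^2.$$
Convexity gives $\varphi(z)\ge(1+\lambda)\varphi(y)$ and $\varphi(\xi)\le(1-\lambda)\varphi(x)$.

Define $\mathcal V=2(1+\lambda)\varphi+(1+2\lambda^2)\|\cdot\|^2$. Using $(K-1)\lambda=1-2\lambda$, we obtain
$$\mathcal V(y)\le2(1-\lambda)\varphi(x)+\Big[\frac{(1-\lambda)^2}{1+\lambda}+\lambda-2\lambda^2+(1+\lambda)\kappa^2\Big]\|x\|^2.$$
Let $\delta=2/(K+2)-\kappa^2>0$. Since $(1-\lambda)^2/(1+\lambda)\le1-3\lambda+4\lambda^2$ and $\lambda<1/2$, the bracket is at most
$$1+2\lambda^2-(1+\lambda)\delta\le(1+2\lambda^2)(1-\delta).$$
Also $(1-\lambda)/(1+\lambda)=K/(K+2)\le1-\delta$. So $\mathcal V(y)\le(1-\delta)\mathcal V(x)$. The claim follows from $\|\cdot\|^2\le\mathcal V\le2K\|\cdot\|^2$. ∎

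**Remark A.4** (other readings of the hypotheses). Definitions 3.1 and 3.2 of Peet-Pare et al. use one symbol for both arguments of $R$. They also ask for Lipschitz dependence on $z$ after $z$ has been integrated out. Our Definition 3.1 reads them as their proof does, but the counterexample survives two other readings.

First, one could apply the conditions to $\theta\mapsto R_\theta(\theta)$. In Part 1 this function is $\frac12|\theta|^2$ plus a constant, so it satisfies them.

Second, one could require $\nabla R_\theta(\xi)$ to be $\beta$-Lipschitz in $\mathcal D(\theta)$ for the distance $W_1$. Restrict models to the unit disc, where this gradient is uniformly Lipschitz in $\theta$. Append a data coordinate that the loss ignores, equal to $0$ on the majority and $M\theta/p$ on the minority. Then $W_1(\mathcal D(\theta),\mathcal D(\theta'))/|\theta-\theta'|$ lies in $[M,M+\epsilon]$. For large $M$ the requirement holds, and the instance is still regular with $\omega=|H|/(KM)$.

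Peet-Pare et al. also ask whether robust smoothness is needed. After rescaling $z$ by $K$, our loss is $1$-strongly convex and $1$-jointly smooth, while $\omega\epsilon$ can tend to zero as $K$ grows. So no positive threshold for RDRO can be stated in terms of the constants of the loss alone.

### A.5 The Lower Bound for Linear Schemes

We begin with the chain of discs that governs both directions of Theorem 3.5.

**Lemma A.5.** *The number $\hat\kappa=\kappa_m$ is well defined. There are numbers*
$$0=S_0<\dots<S_m=1,\qquad1-q^2=\tau_1<\dots<\tau_m=\hat\kappa^2$$
*such that $[S_{i-1},S_i]$ is a diameter of the disc*
$$\mathcal C_i=\Big\{S\in\mathbb C:\frac{\hat\kappa^2|S|^2}{\tau_i}+\frac{q^2|1-S|^2}{1-\tau_i}\le1\Big\},$$
*and $\tau_i\tau_{i+1}=\hat\kappa^2S_i^2$ for $1\le i<m$. Part 3 of Theorem 3.5 holds, its last statement given Parts 1 and 2.*

*Proof.* Put $\alpha=\sqrt{q^{-2}-1}$ and $\alpha'=\sqrt{\kappa^{-2}-1}$. Increasing $\kappa$ multiplies $W(x)$ by a strictly increasing function of $x$, so the continuous function $\nu$ is strictly increasing. It tends to $\infty$ as $\kappa\to1$. It tends to $1$ as $\kappa\to0$, because $\alpha'\int_0^1W\to\infty$ while $\alpha'\int_1^\infty W\le1/\alpha$. So $\kappa_m$ is well defined.

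Now take $\kappa=\hat\kappa$. Set $k^2=1-(\alpha'/\alpha)^2\in(-\infty,1)$ and
$$F(\vartheta)=\int_0^\vartheta(1-k^2\sin^2x)^{-1/2}dx,\qquad\vartheta_1=\arccos q.$$
The substitution $\tan\vartheta=\alpha x$ shows that $F(\pi/2)/F(\vartheta_1)=\nu(\hat\kappa)=m+1$. Define $\vartheta_i$ by $F(\vartheta_i)=iF(\vartheta_1)$, so that $\vartheta_0=0$ and $\vartheta_{m+1}=\pi/2$.

We use Jacobi's addition formula (Whittaker and Watson, 1927, Chapter XXII),
$$\operatorname{cn}(u-v)=\operatorname{cn}u\operatorname{cn}v+\operatorname{sn}u\operatorname{sn}v\operatorname{dn}(u-v),$$
which holds for all $k^2<1$ by analyticity. Since $1-k^2\sin^2\vartheta_1=q^2/\hat\kappa^2$, it gives
$$\frac{\sin\vartheta_i\sin\vartheta_{i+1}}{\hat\kappa}+\frac{\cos\vartheta_i\cos\vartheta_{i+1}}q=1\qquad(0\le i\le m).$$
Let $S_i$ be the first summand, and let $\tau_i=\sin^2\vartheta_i$. Substitution shows that $S_{i-1}$ and $S_i$ lie on $\partial\mathcal C_i$, whose centre is real. The case $i=m$ gives $S_m=1$ and $\tau_m=\hat\kappa^2$. The other stated properties are immediate.

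For $m=1$ we get $\kappa_1^2=1-q^2$. For $m=2$, the case $i=1$ gives $\sqrt{1-q^2}+\sqrt{1-\kappa_2^2}=1$. These are the two closed forms.

As $K\to\infty$ we have $\alpha\sim2/\sqrt K$. Uniformly for $\alpha'$ bounded away from zero,
$$\alpha'\int_0^1W=\operatorname{arcsinh}\alpha'+O(\alpha^2),\qquad\alpha'\int_0^\infty W=\ln(4\alpha'/\alpha)+o(1).$$
The second is the standard expansion of the complete elliptic integral with complementary modulus $\alpha/\alpha'$.

For fixed $\kappa$ these give $\nu=\ln K/(2\operatorname{arccosh}(1/\kappa))+O(1)$. By Parts 1 and 2, the least successful order is within one of $\nu$. For fixed $m$ they force $\kappa_m\to0$ and then $(2\alpha')^m\sim\sqrt K$. That is, $\kappa_m\sim2K^{-1/(2m)}$. ∎

We also need a classical theorem (Rahman and Schmeisser, 2002, Section 3.4).

**Lemma A.6** (Grace–Walsh–Szegő). *Let $\tilde P(w_1,\dots,w_m)$ be a symmetric polynomial that is affine in each variable. If $w_1,\dots,w_m$ lie in a closed disc, then $\tilde P(w_1,\dots,w_m)=\tilde P(w,\dots,w)$ for some $w$ in that disc.*

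*Proof of Theorem 3.5, Part 1.* Suppose a scheme succeeds on the planar instances with some $\kappa>\hat\kappa$. Its state lies in $\mathbb C^m$.

Quotient out the largest $A$-invariant subspace annihilated by $\mathbf c^\top$. This does not change the deployed models and does not raise the order. We may therefore assume that $\mathbf c^\top x\ne0$ for every eigenvector $x$ of $A$. The same then holds for every eigenvector of $A+\zeta\mathbf b\mathbf c^\top$, for any $\zeta\in\mathbb C$.

A constant point-mass distribution map gives a regular instance with $G\equiv\theta_{PS}$. Taking $\theta_{PS}=0$ shows that all eigenvalues of $A$ lie in the open unit disc. Taking $\theta_{PS}\neq0$ then shows that $\mathbf c^\top(I-A)^{-1}\mathbf b=1$.

*A zero-free family of polynomials.* Let
$$\Lambda=\{r\in\mathbb C:|1+r|<\kappa+q|r|\}=\Big\{-\frac{1-H}{1+e}:|H|<\kappa,\ |e|<q\Big\}.$$
This set is connected and contains $-1$ and $-a$. For $r\in\Lambda$, take $H$ as in the second description and put $\zeta=1+r/a$. Then $|1-H-a(1-\zeta)|<qa|1-\zeta|$, which rearranges to the second condition in (4).

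If $A+\zeta\mathbf b\mathbf c^\top$ had an eigenvalue $z$ with $|z|=1$, we could start the scheme at an eigenvector with $\mathbf c^\top x=1$. On the instance of Lemma A.3 it would then deploy $\theta_t=z^t$ forever. So no eigenvalue lies on the unit circle.

At $r=-a$ we have $\zeta=0$, and all eigenvalues lie inside the circle. By connectedness this holds throughout $\Lambda$.

The perturbation has rank one, so
$$\det\big(I-w(A+\zeta\mathbf b\mathbf c^\top)\big)=P(w)-rQ(w)$$
for real polynomials $P,Q$ of degree at most $m$. They satisfy $P(0)=1$, $Q(0)=0$ and $P(1)=0$. For each $r\in\Lambda$, the polynomial $P-rQ$ has no zero in $|w|\le1$.

*A chain of discs.* Let $\tilde P,\tilde Q$ be the symmetric multi-affine polynomials in $m$ variables that agree with $P,Q$ on the diagonal. By Lemma A.6, $\tilde P-r\tilde Q$ has no zero in the closed unit polydisc for any $r\in\Lambda$. Since $-1\in\Lambda$, the function $S=\tilde Q/(\tilde P+\tilde Q)$ is finite there. By the definition of $\Lambda$, it satisfies
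$$\kappa|S|+q|1-S|\le1.\tag{6}$$
Also $S(0,\dots,0)=0$ and $S(1,\dots,1)=1$.

Change the variables from $0$ to $1$ one at a time. Each map $w\mapsto S(1,\dots,1,w,0,\dots,0)$ is constant or is a Möbius map with real coefficients. It sends the closed unit disc onto a closed disc, possibly a point, whose centre is real and on which (6) holds.

The real diameters of these $m$ discs overlap consecutively, so they cover $[0,1]$. One of them must contain two of the $m+1$ points $S_0,\dots,S_m$. Its disc then contains some $\mathcal C_i$.

*The contradiction.* The numbers $\tau_i/\hat\kappa$ and $(1-\tau_i)/q$ are each at most $1$, and their sum is at least $1$. So there is $S\in\mathbb C$ with $\hat\kappa|S|=\tau_i$ and $q|1-S|=1-\tau_i$. This point lies in $\mathcal C_i$, and it violates (6) because $\kappa>\hat\kappa$. ∎

### A.6 A Scheme That Attains the Threshold

Fix $\kappa<\hat\kappa=\kappa_m$. Put $r_i=1/S_i-1$, so that $r_1>\dots>r_m=0$. For a large integer $n$, let $\eta_i=n^{1-2i}$ and $N_i=n^{2i}$. The scheme stores the deployed model and $m-1$ moving averages of it:
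$$\theta_{t+1}=\theta_t-\eta_1\Big[s_t+\sum_{i=2}^m(r_{i-1}-r_i)(\theta_t-v^i_t)\Big],\qquad v^i_{t+1}=v^i_t+\eta_i(\theta_t-v^i_t),\tag{7}$$
where $s_t=a(\theta_t-G(\theta_t))$. For large $n$ all updates are convex combinations.

The idea of the analysis is that, over $N_i$ rounds, the scheme approximately solves a proximal problem with penalty $r_i$. Each moving average lowers the penalty by one link of the chain.

Translate so that $\theta_{PS}=0$, and subtract constants so that $L_x(0)=0$ for all $x$. Call a trajectory of (7) *admissible* if its vectors $s_t$, however chosen, satisfy $\|\nabla L_{\theta_t}(\theta_t)-s_t\|\le q\|s_t\|$. By (3), the actual trajectory is admissible.

Constants $c,C>0$ depend only on $K,\kappa,m$ and may change from line to line. We have $\|s_t\|\le C\|\theta_t\|$ and $|L_x(\xi)|\le C(\|x\|^2+\|\xi\|^2)$. We use the following notation.

- The *anchors* are $u^m=0$ and, for $i<m$, $r_iu^i=r_{i+1}u^{i+1}+(r_i-r_{i+1})v^{i+1}$. The sum in (7) equals $r_1(\theta_t-u_t^1)$.
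- The *averages* of a sequence $y$ are $[y]_0(t)=y_t$ and $[y]_i(t)=N_i^{-1}\sum_{0\le k<N_i}[y]_{i-1}(t+k)$.
- The *energy* is $E_t=\|\theta_t\|^2+\sum_i\|v^i_t\|^2$.
- The symbol $\mathrm{err}$ denotes a quantity bounded in absolute value by $\frac Cn\big(\|x\|^2+\|\xi\|^2+\sum_{k\ge0}\pi_kE_{t+k}\big)$. Here $\pi$ is a finitely supported probability vector that may depend on $n$, but not on $t,x,\xi$ or the trajectory.

Since $\eta_{i+1}N_i=1/n$, the anchor $u^i$ is nearly constant on a window of length $O(N_i)$. It varies there by at most $C/n$ times the square root of the mean energy on the window.

Finally, define
$$J_{r,B}(\theta,u;x,\xi)=L_x(\theta)-\tfrac B2\|\theta-x\|^2-\tfrac{1-B}2\|\theta-u\|^2-L_x(\xi)-\tfrac r2\|\xi-u\|^2.$$
This function is convex in $\theta$. Let $\mathsf I(i,B)$ be the statement that, for every admissible trajectory and all $t,x,\xi$,
$$J_{r_i,B}\big([\theta]_i(t),[u^i]_i(t);x,\xi\big)+c\big[\|\theta-x\|^2\big]_i(t)\le\mathrm{err}.$$

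**Lemma A.7.** *$\mathsf I(i,B_i)$ holds for $1\le i\le m$, where $B_i=\hat\kappa^2S_i/\tau_i$.*

*Proof.* **Step 1: the case $i=1$.** Write $r=r_1$. Since $S_1\in\partial\mathcal C_1$ and $\tau_1=1-q^2$, we have $\hat\kappa^2/\tau_1=1+2r$ and $B_1=(1+2r)/(1+r)$.

Let $g=\nabla L_x(\theta_t)$. By admissibility, (2), Cauchy–Schwarz and $\kappa<\hat\kappa$,
$$\|g-s_t\|^2\le\big(q\|s_t\|+\kappa\|\theta_t-x\|\big)^2\le\|s_t\|^2+(1+2r-c)\|\theta_t-x\|^2.$$
Substitute $-s_t=\Delta_t+r(\theta_t-u^1_t)$, where $\Delta_t=(\theta_{t+1}-\theta_t)/\eta_1$. With $F=L_x+\frac r2\|\cdot-u_t^1\|^2$, this gives
$$\|\nabla F(\theta_t)\|^2-r^2\|\theta_t-u^1_t\|^2+2\langle g,\Delta_t\rangle\le(1+2r-c)\|\theta_t-x\|^2.$$
Strong convexity gives $\|\nabla F(\theta_t)\|^2\ge2(1+r)(F(\theta_t)-F(\xi))$. Using also the smoothness of $L_x$, we get
$$J_{r,B_1}(\theta_t,u_t^1;x,\xi)+c\|\theta_t-x\|^2\le\frac1{1+r}\Big(\frac{L_x(\theta_t)-L_x(\theta_{t+1})}{\eta_1}+\frac{K\eta_1}2\|\Delta_t\|^2\Big).$$
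Average over $N_1$ consecutive rounds. The right side becomes $\mathrm{err}$, because its first term telescopes and $\eta_1=1/(\eta_1N_1)=1/n$. Replacing $u^1$ by its average costs $\mathrm{err}$. Jensen's inequality in $\theta$ now gives $\mathsf I(1,B_1)$.

**Step 2: for $i<m$, $\mathsf I(i,B_i)$ implies $\mathsf I(i,\hat\kappa^2/B_i)$.** Write $r=r_i$, $B=B_i$ and $B'=\hat\kappa^2/B$. Lemma A.5 gives $B=\tau_{i+1}(1+r)$ and $B'=\tau_i(1+r)$, so $B'<B<1+r$. Define
$$\mu=\frac{1+r-B}{1+r-B'},\qquad\lambda=\frac{\mu B'}B.$$
Both lie in $(0,1)$, and $1-\lambda=(1+r)(1-\mu)/B$.

Let $\bar\theta,\bar u$ be the level-$i$ averages at time $t$, and let $F_x=L_x+\frac r2\|\cdot-\bar u\|^2$. Then
$$J_{r,B}(\bar\theta,\bar u;x,\xi)=F_x(\bar\theta)-F_x(\xi)-\tfrac B2\|\bar\theta-x\|^2-\tfrac{1+r-B}2\|\bar\theta-\bar u\|^2.$$
Put $x'=\bar\theta+\lambda(x-\bar\theta)$ and $\xi'=\bar\theta+\mu(\xi-\bar\theta)$. Put $D=\|\bar\theta-x\|$ and $D'=\|\bar\theta-\xi\|$. Strong convexity of $F_x$, followed by (2), gives
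$$F_x(\bar\theta)-F_x(\xi)\le\frac{F_{x'}(\bar\theta)-F_{x'}(\xi')}\mu+\kappa(1-\lambda)DD'-\frac{(1+r)(1-\mu)}2D'^2.$$
Maximizing over $D'$ bounds the last two terms by $(\kappa/\hat\kappa)^2(1-\lambda)B'D^2/2$. Since $B\lambda^2/\mu=\lambda B'$ and $(1+r-B)/\mu=1+r-B'$, we conclude that
$$J_{r,B'}(\bar\theta,\bar u;x,\xi)+cD^2\le\mu^{-1}J_{r,B}(\bar\theta,\bar u;x',\xi').$$
Apply $\mathsf I(i,B)$ at $(x',\xi')$, and note that $[\|\theta-x\|^2]_i\le[\|\theta-x'\|^2]_i+D^2$. This gives $\mathsf I(i,B')$.

**Step 3: $\mathsf I(i,B')$ implies $\mathsf I(i+1,B_{i+1})$.** Write $r=r_i$, $r'=r_{i+1}$, $\tau=\tau_{i+1}$ and $\eta=\eta_{i+1}$. Now put
$$\mu=\frac{1+r'}{1+r},\qquad\delta=\frac{r-r'}r.$$
We have $B'(1+r)=\hat\kappa^2/\tau$ and $B'/\mu=B_{i+1}$.

Let $\bar\theta_k=[\theta]_i(t+k)$, $\bar v_k=[v^{i+1}]_i(t+k)$ and $w=[u^{i+1}]_{i+1}(t)$. By linearity, $\bar v_{k+1}=\bar v_k+\eta(\bar\theta_k-\bar v_k)$.

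For $0\le k<N_{i+1}$, apply $\mathsf I(i,B')$ at time $t+k$ with the test point $\xi_k=\mu\xi+(1-\mu)\bar v_k$. Because $u^{i+1}$ is nearly constant, we may replace the anchor by $u_k=w+\delta(\bar v_k-w)$ at an average cost of $\mathrm{err}$.

Let $\Phi=L_x-\frac12\|\cdot-w\|^2$. It is convex, so $\Phi(\xi_k)\le\mu\Phi(\xi)+(1-\mu)\Phi(\bar v_k)$. Completing the square gives
$$\|\xi_k-w\|^2+r\|\xi_k-u_k\|^2=\mu(1+r')\|\xi-w\|^2+\frac{r\delta^2}{1+r}\|\bar v_k-w\|^2.$$
Expanding $J$ about $w$ therefore yields
$$\begin{aligned}J_{r,B'}(\bar\theta_k,u_k;x,\xi_k)\ge{}&\mu J_{r',B_{i+1}}(\bar\theta_k,w;x,\xi)+(1-\mu)\big(\Phi(\bar\theta_k)-\Phi(\bar v_k)\big)\\&+(1-B')\delta\langle\bar\theta_k-\bar v_k,\bar v_k-w\rangle\\&+\frac\delta2\Big((1-B')(2-\delta)-\frac{r\delta}{1+r}\Big)\|\bar v_k-w\|^2.\end{aligned}$$

The last coefficient vanishes. Multiplied by $r(1+r)$, the expression in parentheses is $(1-\hat\kappa^2/\tau)(r+r')+2rr'$. Since $S_i,S_{i+1}\in\partial\mathcal C_{i+1}$, the numbers $r$ and $r'$ are the two roots of
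$$\Big(1-\frac{q^2}{1-\tau}\Big)X^2+2X+1-\frac{\hat\kappa^2}\tau.$$
Vieta's formulas show that the expression is zero.

The two middle terms telescope:
$$\Phi(\bar\theta_k)-\Phi(\bar v_k)\ge\frac{\Phi(\bar v_{k+1})-\Phi(\bar v_k)}\eta,$$
$$\langle\bar\theta_k-\bar v_k,\bar v_k-w\rangle=\frac{\|\bar v_{k+1}-w\|^2-\|\bar v_k-w\|^2}{2\eta}-\frac\eta2\|\bar\theta_k-\bar v_k\|^2.$$
Both right sides average to $\mathrm{err}$, since $\eta N_{i+1}=n$ and $\eta\le1/n$. Averaging over $k$ and applying Jensen's inequality gives $\mathsf I(i+1,B_{i+1})$. ∎

*Proof of Theorem 3.5, Part 2.* We have $r_m=0$ and $B_m=1$. Moreover, $J_{0,1}(\theta,0;0,0)=L_0(\theta)-\frac12\|\theta\|^2\ge0$. Lemma A.7 with $x=\xi=0$ therefore gives
$$c\big[\|\theta\|^2\big]_m(t)\le\frac Cn\sum_k\pi_kE_{t+k}.\tag{8}$$

Let $X(T)=\sum_{t\le T}\|\theta_t\|^2$. From $\|v^i_{t+1}\|^2\le(1-\eta_i)\|v_t^i\|^2+\eta_i\|\theta_t\|^2$ we get $\sum_{t\le T}E_t\le mX(T)+E_0/\eta_m$.

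Fix $n$ so large that $Cm/n\le c/2$, and choose $N$ so that both averages in (8) are supported on $\{0,\dots,N\}$. Sum (8) over $t\le T$, and bound the first $N$ terms of $X$ using $E_{t+1}\le CE_t$. This gives
$$X(T)\le\tfrac12X(T+N)+C'E_0,$$
where $C'$ depends only on $K,\kappa,m,n$.

If the trajectory is bounded, then $X(T+N)-X(T)$ is bounded. So $X(\infty)$ is finite, and letting $T\to\infty$ gives $X(\infty)\le2C'E_0$.

For an arbitrary trajectory, fix $T$ and continue from time $T$ with $s_t=\nabla L_{\theta_t}(\theta_t)$. This continuation is admissible. It satisfies $\langle s_t,\theta_t\rangle\ge(1-\kappa)\|\theta_t\|^2$ and $\|s_t\|\le(K+1)\|\theta_t\|$. Provided $n$ was chosen large enough,
$$\|(1-\eta_1r_1)\theta_t-\eta_1s_t\|\le(1-\eta_1r_1)\|\theta_t\|.$$
The largest norm of a stored vector then never increases after time $T$, so the modified trajectory is bounded. Hence $X(T)\le2C'E_0$ for the original trajectory and every $T$.

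By time invariance, $\sum_{k\ge t}E_k\le C''E_t$ for all $t$, with $C''$ depending only on $K,\kappa,m,n$. These tail sums shrink by the factor $1-1/C''$ in each round. Thus $E_t\le C''(1-1/C'')^tE_0$. ∎
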